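# Quantile coupling of empirical copulas for discrete vectors

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 60E05, 62H05, 62H12

**Keywords:** Discrete vector; Quantile coupling; Distributional transform; Empirical copula; Ergodicity

**Abstract.** For an ergodic sample from a purely discrete distribution on $\mathbb R^d$, Faugeras (2015) showed that the empirical copula defined by the distributional transform converges uniformly on $[0,1]^d$ with probability one, and that it has representers converging almost surely. His proof rests on a maximal coupling. We give a shorter, self-contained proof. All the empirical distributions are generated from one uniform variable, each coordinate of the representer is written as an integral over the unit interval, and bounded convergence concludes. The same argument applies to the kernel-smoothed empirical copula, for any kernel with continuous marginals and any bandwidths tending to zero. In that case it improves convergence in distribution along a subsequence to almost sure convergence of the whole sequence, and it identifies the limit.

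## 1. Introduction

Throughout, $\mathbf X=(X_1,\dots,X_d)$ is a purely discrete random vector with cdf $F$ and marginal cdfs $\mathbf G=(G_1,\dots,G_d)$. Its atoms are listed in an arbitrary fixed order as $E=\{\mathbf e_1,\mathbf e_2,\dots\}$, and $p$ is its probability mass function. The set $E$ may be finite or infinite, and may be dense in $\mathbb R^d$. Vectors are written in bold, and inequalities between them hold coordinate by coordinate. The supremum norm of a function is $\|\cdot\|_\infty$.

### 1.1. Copula functions and their representers

A *copula function* $C$ is the cdf, restricted to $[0,1]^d$, of a vector $\mathbf U$ whose coordinates are uniform on $[0,1]$. Such a vector is a *representer* of $C$. Following Sklar [12], $C$ is *associated with* $F$ if
$$F(\mathbf x)=C(\mathbf G(\mathbf x)),\qquad \mathbf x\in\mathbb R^d .$$

A discrete $F$ has many associated copulas, and the distributional transform (Moore and Spruill [9], Rüschendorf [11]) selects one of them. Put
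$$G_j(a,v)=P(X_j<a)+v\,P(X_j=a),\qquad a\in\mathbb R,\ v\in[0,1].$$
A *randomizer* is a vector $\mathbf V$ with uniform marginals, independent of $\mathbf X$. Its coordinates may depend on each other in any way. From now on, $C$ denotes the cdf of
$$\mathbf G(\mathbf X,\mathbf V)=\big(G_j(X_j,V_j)\big)_{j\le d}.$$

### 1.2. Empirical copulas for discrete distributions

Let $\mathbf X_1,\mathbf X_2,\dots$ be $E$-valued observations on $(\Omega,\mathcal A,P)$. As in [4], the sample is called *ergodic* if, with $P$-probability one,
$$p_n(\mathbf x):=\frac1n\sum_{i=1}^n\mathbb 1_{\mathbf X_i=\mathbf x}\longrightarrow p(\mathbf x)\qquad\text{for all }\mathbf x\in E. \tag{1}$$
Nothing else is assumed about serial dependence.

Write $F_n$ and $\mathbf G_n$ for the joint and marginal empirical cdfs. Given the sample, let $\mathbf X_n^*\sim F_n$ be defined on an auxiliary space with probability $P^*$. Two empirical copulas are of interest.

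(i) *Distributional transform.* $C_n^1$ is the cdf of $\mathbf G_n(\mathbf X_n^*,\mathbf V)$. Here $\mathbf V$ is independent of $\mathbf X_n^*$ and has the same law as in the definition of $C$.

(ii) *Kernel smoothing.* Let $\mathbf Z\sim K$ be independent of $\mathbf X_n^*$, with continuous marginal cdfs $K_1,\dots,K_d$, and let $0<h_n\to0$. Denote by $\hat F_n$ and $\hat{\mathbf G}_n$ the joint and marginal cdfs of $\mathbf Y_n=\mathbf X_n^*+h_n\mathbf Z$. Then $C_n^2$ is the cdf of $\hat{\mathbf G}_n(\mathbf Y_n)$.

### 1.3. Known convergence results

If the associated copulas are chosen arbitrarily, weak convergence of distributions forces the copulas to converge only on the closure of the range of $\mathbf G$; see Lindner and Szimayer [8]. Convergence on the whole cube therefore depends on the choice made.

For i.i.d. count data and a randomizer with independent coordinates, Genest, Nešlehová and Rémillard [6] obtained the limit of the process $\sqrt n(C_n^1-C)$ on suitable compact sets, together with uniform consistency in probability. They treated arbitrary margins in [7]. Kernel smoothing was studied by Faugeras [3].

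The result we reprove is Theorem 3.1 of Faugeras [4], with its Corollary 3.2. Under (1) alone, and for every randomizer, $C_n^1$ has representers converging a.s. to a representer of $C$, and $\|C_n^1-C\|_\infty\to0$. Theorem 3.3 and Corollary 3.4 of [4] give convergence of $C_n^2$ along a subsequence. For a later use of copula standardization in almost surely consistent estimation, see Faugeras and Rüschendorf [5].

The proofs in [4] use Thorisson's maximal coupling [14, Chapter 1]. That coupling is built from the infima $\inf_{m\ge n}p_m$, a random coupling time and two auxiliary sequences of independent vectors. For $C_n^2$, the proofs also use a total variation estimate, a second smoothed sequence, a subsequential limit theorem from [3] and Slutsky's theorem.

### 1.4. Outline

None of these tools is needed. Section 2 replaces the maximal coupling by the quantile coupling of the labels of the atoms, for which it suffices to pass to the limit in two finite sums. Section 3 writes the representers as integrals over the same unit interval, so that both convergence theorems follow from bounded convergence. Section 4 recovers the application to Kendall's tau.

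The idea of making the draws from $F_n$ and $F$ eventually equal, while keeping the randomizer fixed, is due to [4]. The quantile coupling is classical: it is the one-dimensional case of Skorokhod's representation [13], see Billingsley [1, Theorem 25.6]. Our contribution is to combine it with the integral formulas (2) and (3) below. The only results used without proof are the bounded convergence theorem and, for $C_n^2$, the fact that $H(Y)$ is uniform when $Y$ has a continuous cdf $H$.

## 2. Quantile coupling of the discrete empirical cdf

Cut the unit interval into consecutive pieces of lengths $p(\mathbf e_1),p(\mathbf e_2),\dots$, and do the same with $p_n$. Each cut point converges, so a point inside one of the limiting pieces eventually keeps its label.

**Proposition 2.1.** *Fix a realization of the sample for which (1) holds. There are a set $I\subset(0,1)$ with countable complement and measurable maps $\boldsymbol\xi_n,\boldsymbol\xi:I\to E$ such that:*

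(i) *under Lebesgue measure, $\boldsymbol\xi_n\sim F_n$ and $\boldsymbol\xi\sim F$;*

(ii) *for each $t\in I$, $\boldsymbol\xi_n(t)=\boldsymbol\xi(t)$ for all large $n$.*

**Proof.** Let $s_k=\sum_{i\le k}p(\mathbf e_i)$ and $s_{n,k}=\sum_{i\le k}p_n(\mathbf e_i)$, with $s_0=s_{n,0}=0$. On $I=(0,1)\setminus\{s_1,s_2,\dots\}$, set
$$\boldsymbol\xi(t)=\mathbf e_k\ \text{ if } s_{k-1}<t\le s_k,\qquad \boldsymbol\xi_n(t)=\mathbf e_k\ \text{ if } s_{n,k-1}<t\le s_{n,k}.$$
Since $p$ and $p_n$ have total mass one, each $t$ receives exactly one label in each case. The $k$th intervals have lengths $p(\mathbf e_k)$ and $p_n(\mathbf e_k)$, which gives (i).

If $t\in I$ and $\boldsymbol\xi(t)=\mathbf e_k$, then $s_{k-1}<t<s_k$. By (1), the finite sums $s_{n,k-1}$ and $s_{n,k}$ tend to $s_{k-1}$ and $s_k$. Hence $s_{n,k-1}<t<s_{n,k}$ for large $n$, which gives (ii). $\square$

**Remark 1.** This contains Proposition 2.2 of [4], the finite coupling time being the first index from which $\boldsymbol\xi_n(t)=\boldsymbol\xi(t)$ always holds. Our coupling is in general not maximal. Maximality plays no part in the convergence statements, either in [4] or here.

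## 3. Uniform a.s. convergence of the two empirical copulas

Fix a realization for which (1) holds, and let $T$ be uniform on $I$. Put
$$\mathbf X_n^*=\boldsymbol\xi_n(T),\qquad \mathbf X^*=\boldsymbol\xi(T),$$
and write $\xi_{n,j}$ and $\xi_j$ for the coordinates of $\boldsymbol\xi_n$ and $\boldsymbol\xi$. We shall use the function
$$\psi(a,v)=\mathbb 1_{a>0}+v\,\mathbb 1_{a=0},\qquad a\in\mathbb R,\ v\in[0,1],$$
which takes its values in $[0,1]$.

### 3.1. The distributional transform

**Theorem 3.1.** *Let $F$ be purely discrete, let the sample satisfy (1), and let the randomizer be arbitrary. For almost every realization of the sample, there is a probability space carrying vectors $\mathbf U_n\sim C_n^1$ and $\mathbf U\sim C$ such that:*

(i) *$C_n^1$ and $C$ are copula functions, associated with $F_n$ and $F$ respectively;*

(ii) *$\mathbf U_n\to\mathbf U$ almost surely.*

**Proof.** Take $\mathbf V$ independent of $T$, and set $\mathbf U_n=\mathbf G_n(\mathbf X_n^*,\mathbf V)$ and $\mathbf U=\mathbf G(\mathbf X^*,\mathbf V)$. By Proposition 2.1(i), their cdfs are $C_n^1$ and $C$.

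(i) This is the known property of the distributional transform [11], and we include the short verification. Given $X_j^*=a$, the variable $U_j$ is uniform on $(G_j(a-),G_j(a)]$, an interval of length $P^*(X_j^*=a)$. So the density of $U_j$ is the indicator of the union of these intervals. They are disjoint subsets of $[0,1]$ of total length one, hence $U_j$ is uniform.

Next, $\{X_j^*\le x_j\}\subset\{U_j\le G_j(x_j)\}$, and both events have probability $G_j(x_j)$. They therefore coincide a.s., and intersecting over $j$ gives $F(\mathbf x)=C(\mathbf G(\mathbf x))$. The same argument applies to $F_n$.

(ii) By Proposition 2.1(i) and the definition of the distributional transform,
$$U_{n,j}=\int_I\psi\big(\xi_{n,j}(T)-\xi_{n,j}(t),\,V_j\big)\,dt,\qquad U_j=\int_I\psi\big(\xi_j(T)-\xi_j(t),\,V_j\big)\,dt. \tag{2}$$
Fix the values of $T$ and $\mathbf V$. For each $t\in I$, the two integrands are equal for all large $n$, by Proposition 2.1(ii) applied at $T$ and at $t$. Bounded convergence gives $U_{n,j}\to U_j$. $\square$

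**Remark 2.** The discontinuity of $\mathbf G$, which is the obstacle pointed out in [4, Remark 3], is carried by $\psi$ in (2). It is harmless there because the first argument of $\psi$ is eventually constant.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, with $P$-probability one,*
$$\sup_{\mathbf u\in[0,1]^d}|C_n^1(\mathbf u)-C(\mathbf u)|\to0 .$$

**Proof.** Let $\varepsilon>0$ and $\pi_n=P^*(\max_j|U_{n,j}-U_j|>\varepsilon)$, so that $\pi_n\to0$. Since each $U_j$ is uniform,
$$C_n^1(\mathbf u)\le P^*(U_j\le u_j+\varepsilon\text{ for all }j)+\pi_n\le C(\mathbf u)+d\varepsilon+\pi_n .$$
Exchanging $\mathbf U_n$ and $\mathbf U$ gives $\|C_n^1-C\|_\infty\le d\varepsilon+\pi_n$. Let $n\to\infty$, then $\varepsilon\to0$. $\square$

This completes the proof of the main result of [4]. The next remark is not used elsewhere. It shows that the copula functions themselves can be compared without any coupling.

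**Remark 3.** Let $\delta=\|F_n-F\|_\infty$. For every $n$ and every randomizer,
$$\|C_n^1-C\|_\infty\le(d+1)\,\delta .$$
To see this, consider a nonempty product of lower half-lines, each open, closed or equal to $\mathbb R$. It is an increasing union of closed lower orthants, so its probabilities under $F_n$ and $F$ differ by at most $\delta$.

Since $a\mapsto G_{n,j}(a,v)$ is nondecreasing, the set $\{\mathbf x:\mathbf G_n(\mathbf x,\mathbf v)\le\mathbf u\}$ is empty or is such a product. Conditioning on $\mathbf V$ then shows that the cdf of $\mathbf W=\mathbf G_n(\mathbf X^*,\mathbf V)$ is within $\delta$ of $C_n^1$. Also $|W_j-U_j|\le\delta$, because $G_j(a,v)=(1-v)G_j(a-)+vG_j(a)$, and likewise for $G_{n,j}$. As each $U_j$ is uniform, the cdf of $\mathbf W$ is within $d\delta$ of $C$.

For a randomizer with independent coordinates, a related bound with the same factor $d+1$ appears in [6, Remark 4.1].

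### 3.2. Kernel smoothing

**Theorem 3.3.** *Let $F$ be purely discrete and let the sample satisfy (1). Let $K$ have continuous marginals, let $0<h_n\to0$, and define $C$ with the randomizer $\mathbf V=(K_1(Z_1),\dots,K_d(Z_d))$, where $\mathbf Z\sim K$. For almost every realization of the sample, there is a probability space carrying vectors $\hat{\mathbf U}_n\sim C_n^2$ and $\mathbf U\sim C$ such that:*

(i) *$C_n^2$ and $C$ are copula functions, associated with $\hat F_n$ and $F$ respectively;*

(ii) *$\hat{\mathbf U}_n\to\mathbf U$ almost surely.*

**Proof.** Take $\mathbf Z$ independent of $T$. The $K_j$ are continuous, so $\mathbf V$ is a randomizer. Set $\mathbf U=\mathbf G(\mathbf X^*,\mathbf V)$, $\mathbf Y_n=\mathbf X_n^*+h_n\mathbf Z$ and $\hat{\mathbf U}_n=\hat{\mathbf G}_n(\mathbf Y_n)$.

(i) The claim for $C$ is Theorem 3.1(i). The cdf
$$\hat G_{n,j}(y)=\int_I K_j\Big(\frac{y-\xi_{n,j}(t)}{h_n}\Big)\,dt$$
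is continuous, so $\hat U_{n,j}$ is uniform. The inclusion $\{Y_{n,j}\le y_j\}\subset\{\hat U_{n,j}\le\hat G_{n,j}(y_j)\}$ is thus between events of equal probability. As before, this gives $\hat F_n=C_n^2\circ\hat{\mathbf G}_n$.

(ii) Substituting $y=Y_{n,j}$ above,
$$\hat U_{n,j}=\int_I K_j\Big(Z_j+\frac{\xi_{n,j}(T)-\xi_{n,j}(t)}{h_n}\Big)\,dt. \tag{3}$$
Fix the values of $T$ and $\mathbf Z$. For each $t\in I$, the numerator eventually equals $a=\xi_j(T)-\xi_j(t)$. The integrand therefore tends to $1$, $K_j(Z_j)$ or $0$, according as $a>0$, $a=0$ or $a<0$. This limit is $\psi(a,V_j)$, so bounded convergence and (2) give $\hat U_{n,j}\to U_j$. $\square$

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, with $P$-probability one,*
$$\sup_{\mathbf u\in[0,1]^d}|C_n^2(\mathbf u)-C(\mathbf u)|\to0 .$$

**Proof.** Repeat the proof of Corollary 3.2 with $\hat{\mathbf U}_n$ in place of $\mathbf U_n$. $\square$

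Theorem 3.3 of [4] asserts convergence in distribution, along a subsequence, to some copula associated with $F$. Here the whole sequence converges, and the two empirical copulas have the same limit when the randomizer is distributed according to the copula of the kernel. For integer-valued vectors and independent uniform noise, the link between smoothing and the distributional transform is well known; see Denuit and Lambert [2] and [6, Proposition 2.2].

## 4. Consistency of Kendall's tau for discrete vectors

Let $d=2$, and let the randomizer have independent coordinates. As in [4], which follows Nešlehová [10], put
$$\tau(F)=4E^*[C(\mathbf U)]-1,\qquad \tau(F_n)=4E^*[C_n^1(\mathbf U_n)]-1,$$
where $E^*$ is expectation under $P^*$. Corollary 4.1 of [4] follows in essentially the same way as there.

**Corollary 4.1.** *If $F$ is a purely discrete bivariate cdf and the sample satisfies (1), then $\tau(F_n)\to\tau(F)$ with $P$-probability one.*

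**Proof.** Having uniform marginals, $C$ is 1-Lipschitz in each coordinate. Hence
$$|C_n^1(\mathbf U_n)-C(\mathbf U)|\le\|C_n^1-C\|_\infty+|U_{n,1}-U_1|+|U_{n,2}-U_2| .$$
The right-hand side is bounded, and it tends to zero $P^*$-a.s. by Theorem 3.1 and Corollary 3.2. Bounded convergence concludes. $\square$

## References

[1] P. Billingsley, *Probability and Measure*, third ed., Wiley, 1995.

[2] M. Denuit, P. Lambert, Constraints on concordance measures in bivariate discrete data, J. Multivariate Anal. 93 (2005) 40–57.

[3] O.P. Faugeras, Sklar's theorem derived using probabilistic continuation and two consistency results, J. Multivariate Anal. 122 (2013) 271–277.

[4] O.P. Faugeras, Maximal coupling of empirical copulas for discrete vectors, J. Multivariate Anal. 137 (2015) 179–186.

[5] O.P. Faugeras, L. Rüschendorf, Markov morphisms: a combined copula and mass transportation approach to multivariate quantiles, Math. Applicanda 45 (1) (2017).

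[6] C. Genest, J.G. Nešlehová, B. Rémillard, On the empirical multilinear copula process for count data, Bernoulli 20 (2014) 1344–1371.

[7] C. Genest, J.G. Nešlehová, B. Rémillard, Asymptotic behavior of the empirical multilinear copula process under broad conditions, J. Multivariate Anal. 159 (2017) 82–110.

[8] A.M. Lindner, A. Szimayer, A limit theorem for copulas, Discussion Paper 433, Sonderforschungsbereich 386, 2005.

[9] D.S. Moore, M.C. Spruill, Unified large-sample theory of general chi-squared statistics for tests of fit, Ann. Statist. 3 (1975) 599–616.

[10] J. Nešlehová, On rank correlation measures for non-continuous random variables, J. Multivariate Anal. 98 (2007) 544–567.

[11] L. Rüschendorf, On the distributional transform, Sklar's theorem, and the empirical copula process, J. Statist. Plann. Inference 139 (2009) 3921–3927.

[12] A. Sklar, Fonctions de répartition à n dimensions et leurs marges, Publ. Inst. Stat. Univ. Paris 8 (1959) 229–231.

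[13] A.V. Skorokhod, Limit theorems for stochastic processes, Theory Probab. Appl. 1 (1956) 261–290.

[14] H. Thorisson, *Coupling, Stationarity, and Regeneration*, Springer, 2000.
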